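# Size-Constrained Submodular Maximization in Constant MapReduce Rounds with Memory Governed by the Summary Length, Not the Solution Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The known constant-round MapReduce (MR) algorithms for maximizing a general monotone submodular function under a size constraint $k$ store at least $k$ elements on one machine. Chen, Dey and Kuhnle removed this restriction for objectives whose marginal gains can be computed from a summary of the partial solution. Their method loses in the ratio, and its number of rounds grows linearly with $k$.

We show that both costs can be avoided when the summary is short and weighted queries are available. Suppose that the objective has diminishing returns on multisets, and that a machine can query multisets of the elements it holds. Suppose also that a $\beta$-bit summary determines the gains up to relative error $\Theta(\varepsilon^4/\log n)$. Then every instance, with any $k\le n$, reduces to a single instance with size constraint $\tilde O(\beta)$. The reduction loses $O(\varepsilon)$ in the ratio and takes $O(1/(\varepsilon\delta)^2)$ MR rounds with memory $\tilde O(\beta n^\delta)$ per machine.

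Under these assumptions, we obtain ratio $1-1/e-O(\varepsilon)$ for every $k$, with constant MR rounds, polylogarithmic adaptivity and nearly linear query complexity. For explicit concave functions of $d\le\beta$ features and $k\ge(d+1)/\varepsilon$, the ratio is $1-O(\varepsilon)$. With $\tilde O(\beta n/k)$ additional memory, every centralized algorithm can be distributed with loss $O(\varepsilon)$, and no consistency property is needed.

## 1 Introduction

We study the size-constrained maximization of a monotone submodular function (SMCC), for which the greedy algorithm has ratio $1-1/e$ [22]. In the selection of training data, the solution can be almost as large as the input. Böther et al. [8], for example, select 6.5 billion of 13 billion points. Neither the ground set nor the solution then fits on one machine.

| Reference | Ratio | MR rounds | Memory $\Psi$ |
|---|---|---|---|
| RandGreeDI [4] | $\frac12(1-1/e)$ | $2$ | $O(\sqrt{nk})$ |
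| Liu and Vondrák [20], G-DASH [11] | $1-1/e-\varepsilon$ | $O(1/\varepsilon)$ | $\tilde O(\sqrt{nk})$ |
| Assadi and Khanna [3] | $1-1/e-\varepsilon$ | $O_{\varepsilon,\delta}(1)$ | $\tilde O(kn^\delta)$ |
| MED [11], given summaries | $1-e^{-\gamma}$ | $\Theta(\lceil k\ell/\Psi\rceil)$ calls to Alg | $\Omega(\sqrt n)$ and a summary |
| Theorem 3 | $\gamma-O(\varepsilon)$ | $O_{\varepsilon,\delta}(1)$ and one call to Alg | $\tilde O(\beta n^\delta)$ and that of Alg |
| Corollary 1, Alg centralized | $\gamma-O(\varepsilon)$ | $O_{\varepsilon,\delta}(1)$ | $\tilde O(\beta n^\delta+\beta n/k)$ |
| Corollary 2 | $1-1/e-O(\varepsilon)$ | $O_{\varepsilon,\delta}(1)$ | $\tilde O(\beta n^\delta)$ |
| Corollary 3, concave, $k\ge (d+1)/\varepsilon$ | $1-O(\varepsilon)$ | $O_{\varepsilon,\delta}(1)$ | $\tilde O((\beta+d) n^\delta)$ |

*Table 1. Here $\ell$ is the number of machines and Alg has ratio $\gamma$. The last four rows use weighted queries and Assumption 1.*

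**Distributed Algorithms for SMCC.** The standard MR algorithms gather candidates on a primary machine and build the solution there. The general frameworks [5, 17] can distribute a centralized algorithm if it has the randomized consistency property (RCP). Chen, Dey and Kuhnle [11] proved the RCP for low-adaptive algorithms. All of these methods need $\Psi\ge k$.

**Solutions Larger Than a Machine.** The MED framework of [11] builds the solution in blocks of $\Psi/\ell$ elements. Its authors observed that, for many objectives, later blocks need only a bitvector that summarizes the earlier ones. This permits every $k\le n$. However, the blocks are sequential: with $\Psi=n^{2/3}$ and $k=n/10$, MED makes $\Theta(n^{2/3})$ consecutive calls to an MR algorithm.

This leads to two questions. *Q1: Do short summaries allow the greedy ratio in a constant number of rounds, for every $k$? Q2: Which centralized algorithms can be distributed when $k$ is large?*

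### 1.1 Contributions

Our main result, Theorem 3, is a reduction called ConstraintCompression (CC). Like MED, it is a plug-in framework. It calls its plug-in once, on an ordinary SMCC instance with constraint $\tilde O(\beta)$ and $\tilde O(\beta n/k)$ elements. It then converts the answer to a solution of the original instance, losing $O(\varepsilon)\mathrm{OPT}$.

Under Assumption 1 and with weighted queries, this answers both questions. Corollary 2 answers Q1 affirmatively, with polylogarithmic adaptivity and $\tilde O(n)$ expected queries. For Q2, the reduced instance gets *smaller* as $k$ grows. Once it fits on one machine, every centralized algorithm can be used (Corollary 1). For concave objectives, we pass the ratio $1-1/e$ even when the reduced instance does not fit (Corollary 3).

The summary length is $\tilde O(d)$ in the following cases (Appendix B):

- feature-based and deep submodular functions of $d$ polynomially bounded integer features;
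- coverage and facility location with $d$ clients;
- log-determinant objectives of effective dimension $d$.

Our hypotheses differ from those of MED in both directions. We charge for the length of the summary, and we need weighted queries. On the other hand, the summary may be approximate, and it only has to exist, because the algorithms never compute it. Section 7 shows that, for $k=o(n)$, weighted queries cannot be dropped and the linear dependence on $\beta$ is necessary up to a logarithmic factor.

The idea is to let a sampled element of weight $w$ stand for $w$ elements. There are two obstacles. First, a sample misses rare elements of large gain. Flatten removes these by committing $O(\varepsilon k)$ elements, which no machine ever has to hold together. Second, an arbitrary algorithm returns an arbitrary weighted sample, and we need *distinct* elements that do as well. Lift finds them by learning a selection rule from the sample.

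### 1.2 Organization

Section 2 proves an exchange lemma. Sections 3 and 4 analyze Flatten and Lift, and Section 5 combines them. Section 6 solves the reduced instance with small memory. Section 7 gives the lower bounds.

### 1.3 Preliminaries

Let $\mathcal N$ be a ground set of size $n\ge2$. A multiset is a vector $Y\in\mathbb N^{\mathcal N}$, and sets are identified with 0/1 vectors. For a nonnegative vector $Y$, we write $|Y|$ for the sum of its entries.

The objective is $f:\mathbb N^{\mathcal N}\to\mathbb R_+$ with $f(0)=0$. Its gains $\Delta(e\mid Y)=f(Y+e)-f(Y)$ are nonnegative and nonincreasing in $Y$ [24]. Equivalently, $f$ remains monotone and submodular when the data contain duplicate records.

SMCC asks for a **set** $S$ with $|S|\le k$ that maximizes $f(S)$. Let $O$ be an optimal set, let $\mathrm{OPT}=f(O)$, and let $\Delta^*=\max_e f(e)$. We assume $\Delta^*>0$.

**MapReduce Model.** The elements are distributed arbitrarily over $\ell=O(\lceil n/\Psi\rceil)$ machines. In each round, a machine stores, sends and receives $O(\Psi)$ elements or numbers. A machine may query $f(Y)$ if it holds the support of $Y$; we call this a *weighted query*. As in [11], the machines share a sequence of random bits. The output is distributed: each machine marks its selected elements.

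**Adaptive Complexity.** The adaptivity is the number of sequential batches of queries, where each batch depends only on the answers to earlier batches.

**Summaries.** Fix $\varepsilon\in(0,1/20]$ and $\delta\in(0,1]$, and set
$$\eta=\varepsilon^2,\qquad s=n^\delta,\qquad T=\lceil(1+\ln n)/\eta^2\rceil,\qquad \xi=1/T .$$

**Assumption 1** ($\beta$-bit summaries). *There is a family $\mathcal G\subseteq\mathbb R_+^{\mathcal N}$ of at most $2^\beta$ vectors with the following property. For every multiset $Y$ with $|Y|\le2k$, some $g\in\mathcal G$ satisfies*
$$(1-\xi)\Delta(e\mid Y)\le g(e)\le\Delta(e\mid Y)\quad\text{for all }e\in\mathcal N.$$

The algorithms know $\beta\ge1$, but they do not know $\mathcal G$. Assumption 1 is in force in Sections 2–6. The remaining parameters are
$$b=\beta+2+4\ln n,\qquad B=\lceil 3b/\eta^2\rceil,\qquad L=\lfloor\log_2n\rfloor+1,$$
$$J=\lceil9L^2\ln(Ln)\rceil+1,\qquad K=\left\lceil\max\{6BJ/\varepsilon,\ 9b(T+2)/\eta^2\}\right\rceil .$$

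The notation $\tilde O$ hides factors polynomial in $\log n$, $1/\varepsilon$ and $1/\delta$, so $K=\tilde O(\beta)$. Constants in $O(\varepsilon)$ are absolute. "With high probability" (w.h.p.) means with probability $1-O(1/n)$.

A tree of fan-out $\lceil s\rceil$ broadcasts $\tilde O(\beta)$ items, or aggregates that many sums or maxima, in $O(1/\delta)$ rounds with memory $\tilde O(\beta s)$.

### 1.4 Related Work

**MapReduce Algorithms.** Besides the works in Table 1, randomized core-sets [21] and sample-and-prune [18] give constant ratios in constant rounds. Both store the solution on one machine. Böther et al. [8] avoid this for pairwise objectives. They prove an instance-dependent guarantee for a pruning step and evaluate their distributed completion step empirically. For coverage, constant-round algorithms for large $k$ are known when a machine has at least about one word per input set [6, 9]. The closest work to ours is MED [11].

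**Origins of the Techniques.** Assumption 1 is a version of the low-complexity gradient condition that Chatterjee and Dembo [10] use for large deviations.

Flatten combines sample-and-prune [18] with the geometric prefix search of low-adaptive threshold algorithms [11]. Committing $\varepsilon k$ elements to simplify the residual instance appears, for coverage, in [3, 9].

Lift follows the dense model theorem of Green and Tao [15], in its computational form [23] and with a boosting proof as in [26]. Simulating many iterations from one larger sample is a form of round compression [13].

Section 6 uses Clarkson's reweighting [12], with a polynomial factor as in [2], and an averaging argument in the style of [5, 17]. The contribution of this paper is the reduction. For small $k$, the ratio and round bound of Corollary 2 are known [3].

## 2 Exchanging Multisets That Agree on Summaries

For a scale $\lambda>0$, define the *tests* and the truncated gain vector by
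$$\mathcal T_\lambda=\{\min(1,g/\lambda):g\in\mathcal G\}\cup\{\mathbf 1\},\qquad h_Y=\min(1,\Delta(\cdot\mid Y)/\lambda).$$
We have $2|\mathcal T_\lambda|\exp(-b)\le n^{-4}$. By Assumption 1, every $Y$ with $|Y|\le2k$ has a test $h\in\mathcal T_\lambda$ with
$$h\le h_Y\le h+\xi. \tag{1}$$

Let $X,P,Q$ be multisets, and let $m\ge\max\{|P|,|Q|\}$ be an integer. Pad $P$ and $Q$ to $m$ items with null elements, on which all gains and tests vanish. Order the two lists independently and uniformly, as $p_1,\dots,p_m$ and $q_1,\dots,q_m$. Put
$$Y_j=X+p_1+\dots+p_{j-1}+q_{j+1}+\dots+q_m .$$
A *random hybrid of $(X;P,Q)$* is $Y_j$ for a uniform $j\in[m]$.

**Lemma 1.** *Suppose that $m\ge b/\eta^2$, that $|X|+m\le2k$, and that $\Delta(e\mid X)\le\lambda$ on the supports of $P$ and $Q$. Let $Y$ be a random hybrid. Then:*

1. $\big|f(X+P)-f(X+Q)-\lambda\,\mathbb E\langle h_Y,P-Q\rangle\big|\le5\eta\lambda m$.
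2. *If $|\langle h,P-Q\rangle|\le D$ for all $h\in\mathcal T_\lambda$, then $|f(X+P)-f(X+Q)|\le\lambda(D+6\eta m)$.*

*Proof.* Replace $q_j$ by $p_j$, one index at a time. The gains involved are at most $\lambda$, so
$$f(X+P)-f(X+Q)=\lambda\sum_{j=1}^m\big(h_{Y_j}(p_j)-h_{Y_j}(q_j)\big).$$

Condition on $p_1,\dots,p_{j-1}$ and $q_{j+1},\dots,q_m$, which fixes $Y_j$. Then $p_j$ is uniform among the remaining $i=m-j+1$ items of $P$.

Unconditionally, those items form a uniform $i$-subset of the padded list. By Lemma 7, the largest deviation over $h\in\mathcal T_\lambda$ of their average from $\langle h,P\rangle/m$ has expectation at most $\sqrt{b/(2i)}$. Passing from $h$ to $h_{Y_j}$ by (1) costs at most $\xi$. Hence
$$\Big|\mathbb E\,h_{Y_j}(p_j)-\tfrac1m\mathbb E\langle h_{Y_j},P\rangle\Big|\le\sqrt{b/(2i)}+\xi .$$

The same bound holds for $q_j$ and $Q$, with $i=j$. The errors sum to at most $2\sqrt{2bm}+2\xi m\le5\eta m$, which proves the first claim. The second follows because (1) gives $|\langle h_Y,P-Q\rangle|\le D+\xi m$. ∎

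## 3 Removing Large Gains (Flatten)

In Sections 3 and 4 we assume $k>K$.

**Description.** Flatten maintains a distributed set $S$ and a proxy multiset $Z$ of small support. Each step takes a class of elements whose gains are within a factor of two. It adds a random part of the class to $S$, and a weighted subsample of that part to $Z$.

Step $t$ uses fresh independent labels $u_t(e)$, uniform on $[0,1]$. We write $C[q]=\{e\in C:u_t(e)\le q\}$. A *rate* is a number in $\{1,\frac12,\frac14,\dots\}$.

> **Algorithm 1: Flatten$(\lambda)$.** Start with $S=\emptyset$ and $Z=0$. For $t=1,2,\dots$:
>
> 1. Let $V=\{e\notin S:\Delta(e\mid Z)\ge\lambda\}$. Its classes are $C_j=\{e\in V:2^j\lambda\le\Delta(e\mid Z)<2^{j+1}\lambda\}$ for $0\le j<L$.
> 2. If every class has fewer than $B$ elements, **return** $(S\cup V,\ Z+V)$.
> 3. Let $p$ be the smallest rate at which some $|C_j[p]|\ge B$. For the least such $j$, put $C=C_j$, $\sigma=2^j\lambda$ and $R=C[p]$.
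> 4. Let $c\in\{1,2,4,\dots\}$ be smallest such that (i) $\sum_{e\in R}\Delta(e\mid Z+cR)<\sigma|R|/2$, or (ii) $cp=1$, or (iii) $c|R|>\varepsilon k$.
> 5. Add $P=C[cp]$ to $S$, and add $Q=cR$ to $Z$. If $|Z|>\varepsilon k$, **abort**.

We run Algorithm 1 in parallel for $\lambda=2^i\Delta^*/k$, $0\le i\le L$. In each run the classes partition $V$, since $\Delta^*<2^L\lambda$. The run with $i=L$ returns immediately. We keep the smallest $\lambda$ whose run does not abort, and we call its output $(S_0,Z)$.

**Theorem 1.** *W.h.p. the following hold.*

1. *$\lambda\le32\,\mathrm{OPT}/(\varepsilon k)$, and $\Delta(e\mid Z)<\lambda$ for all $e\notin S_0$.*
2. *$|S_0|\le3\varepsilon k$, $|Z|\le2\varepsilon k$, and the support of $Z$ has at most $K$ elements.*
3. *$|f(Z+U)-f(S_0+U)|\le14\varepsilon\,\mathrm{OPT}$ for every multiset $U$ with $|U|\le k$.*
4. *The computation takes $O(1/\delta^2)$ MR rounds, memory $\tilde O(\beta s)$, adaptivity $\tilde O(1)$ and $\tilde O(n)$ queries.*

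### 3.1 Analysis of Guarantees

**Concentration.** The classes of step $t$ do not depend on $u_t$. By Lemma 6 and a union bound, w.h.p. the following holds in the first $J$ steps of all runs. For every class $C_j$, every $h\in\mathcal T_{2^{j+1}\lambda}$ and every rate $q>1/(2n)$,
$$|\langle h,C_j[q]\rangle-q\langle h,C_j\rangle|\le\eta\max\{q|C_j|,B\}. \tag{2}$$

Assume this event, and consider a step that passes Line 2. We apply (2) with $h=\mathbf 1$ three times.

- At the rate in $(1/(2n),1/n]$, every class has at most $1+\eta B<B$ sampled elements. So (2) applies to all rates $q\ge p/2$.
- Since $|C[p]|\ge B$, we have $p|C|\ge(1-\eta)B$.
- Since $|C_j[p/2]|<B$, we have $p|C_j|\le2B/(1-\eta)$ for every $j$.

It follows that
$$|V|\le3L|C|,\qquad p|V|\le3BL,\qquad B\le|R|\le3B. \tag{3}$$

For the class $C$ and rates $q\ge p$, the right side of (2) is at most $2\eta q|C|$. In particular, $|Q|\ge(1-2\eta)cp|C|$. Comparing both $P$ and $Q$ with $cp\,C$ gives
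$$|\langle h,P-Q\rangle|\le4\eta cp|C|\le5\eta|Q|\qquad(h\in\mathcal T_{2\sigma}). \tag{4}$$
Thus $|P|\le2|Q|$. Also $|Q|\le2\varepsilon k$, by the minimality of $c$ if $c\ge2$, and by (3) if $c=1$.

**Solution Size.** Before each step we have $|Z|\le\varepsilon k$ and $|S|\le2|Z|$. Line 2 adds fewer than $BL\le\varepsilon k$ elements. So a run that returns has $|Z|\le2\varepsilon k$ and $|S|\le3\varepsilon k$. A run that aborts has $|Z|\le3\varepsilon k$ and $|S|\le6\varepsilon k$.

**Lemma 2.** *Every run ends within $J$ steps.*

*Proof.* Let $\Phi=\sum_j(j+1)|C_j|\le L|V|$. The contribution of an element to $\Phi$ never increases. Consider a step that does not end the run, so that (i) or (ii) holds.

Under (ii), all of $C$ enters $S$. Under (i), we have $\langle h_{Z+Q},R\rangle<|R|/4$ at scale $2\sigma$. Then (1) and (2) give
$$\langle h_{Z+Q},C\rangle\le\Big(\frac{1+2\eta}4+2\eta+\xi\Big)|C|\le\frac{|C|}3 .$$
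An element whose gain is still at least $\sigma$ contributes at least $1/2$ to the left side. So at least a third of $C$ leaves its class.

In both cases, (3) shows that $\Phi$ falls by at least $|C|/3\ge\Phi/(9L^2)$. Initially $\Phi\le Ln$. Hence $V$ is empty after $J-1$ such steps. ∎

The support of $Z$ therefore has at most $3BJ+BL\le K$ elements. This completes Property 2.

**Objective Value.** If $c=1$, or on Line 2, the same set is added to $S$ and to $Z$. If $c\ge2$, then (i) fails at $c/2$. Monotonicity and diminishing returns give
$$f(Z+Q)-f(Z)\ge\frac c2\sum_{e\in R}\Delta\Big(e\,\Big|\,Z+\frac c2R\Big)\ge\frac{\sigma|Q|}4 . \tag{5}$$

Fix any run, aborted or not, and a multiset $U$ with $|U|\le k$. Pass from $S+U$ to $Z+U$ by replacing each step's $P$ with its $Q$, in chronological order.

At one replacement, the unchanged part $X$ contains the proxy from before that step. So all elements of $C$ have gain below $2\sigma$ at $X$. With $m=2|Q|$ we have $m\ge b/\eta^2$ and $|X|+m\le k+13\varepsilon k\le2k$. By Lemma 1(2) at scale $2\sigma$ and by (4), the replacement changes $f$ by at most $34\eta\sigma|Q|$.

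Summing over the steps with $c\ge2$ and using (5), the final $S$ and $Z$ satisfy
$$|f(Z+U)-f(S+U)|\le136\eta f(Z).$$
Take $U=0$. Since $S$ is feasible and $136\eta\le1/2$, we get $f(Z)\le2\,\mathrm{OPT}$. Property 3 follows from $272\eta\le14\varepsilon$.

Steps with $c=1$ contribute at most $3BJ\le\varepsilon k/2$ to $|Z|$. By (5), an aborted run therefore has $f(Z)>\lambda\varepsilon k/8$, so its threshold is below $16\,\mathrm{OPT}/(\varepsilon k)$. The chosen threshold is either twice an aborted one or equal to $\Delta^*/k\le\mathrm{OPT}/k$. Together with Line 2, this proves Property 1.

### 3.2 Analysis of MR Rounds, Query Complexity and Adaptivity

We reproduce each run exactly, in epochs. Suppose that an epoch starts at step $t_0$. All machines know the earlier proxies and the earlier values of $\sigma$ and $cp$. With one batch of queries, each machine finds which of its elements lie in $S$ and in $V$.

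The machines compute $\nu=|V|$ and put $\rho=\min\{1,3BLs/\nu\}$, with $\rho=1$ if $\nu=0$. They send the primary machine every $e\in V$ that has $u_t(e)\le\rho$ for some $t\in[t_0,J]$.

For fixed $t_0$, the set $V$ is independent of these labels. By a union bound over the runs and all pairs $(t_0,t)$, w.h.p. every such pool has at most $6BLsJ$ elements.

Since $V$ only shrinks, the primary machine can compute $C_j[q]$ in later steps for all $q\le\rho$. So it can execute a step whenever $p\le\rho$ or $\rho=1$. When it cannot, it broadcasts its progress and a new epoch starts.

In that case $\rho<1$, and either $p>\rho$ or $|V|<BL$. By (3), both alternatives imply $|V|<\nu/s$. So there are at most $1+1/\delta$ epochs, each of $O(1/\delta)$ rounds. A final broadcast lets the machines mark $S_0$.

The history of all runs has size $\tilde O(\beta)$. Each step needs $O(1)$ batches of queries and $\tilde O(1)$ queries per element. This proves Property 4 and Theorem 1. ∎

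## 4 From a Weighted Sample to a Set (Lift)

Fix an outcome that satisfies Theorem 1. From now on, tests have scale $\lambda$. Note that
$$\eta\lambda k\le32\varepsilon\,\mathrm{OPT}. \tag{6}$$

Let $\mathcal N_1=\mathcal N\setminus S_0$ and $w=\lfloor k/K\rfloor$, so that $K\le k/w\le2K$. Let $M$ contain each element of $\mathcal N_1$ independently with probability $1/w$. The *reduced instance* has ground set $M$, with objective and constraint
$$f'(A)=f(Z+wA),\qquad k'=\lfloor(1-4\varepsilon)k/w\rfloor .$$
The set function $f'$ is nonnegative, monotone and submodular.

**Description.** Lift receives a feasible solution $A$ of the reduced instance and learns a *score* $a:\mathcal N_1\to\mathbb R$. Fix independent labels $v(e)$, uniform on $[0,1]$. Define
$$x_a=\min(1,\exp a),\qquad S_a=\{e\in\mathcal N_1:v(e)\le x_a(e)\},$$
and their sampled versions
$$y_a=w\,x_a\mathbf 1_M,\qquad X_a=w(S_a\cap M).$$
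If $X_a$ is worth noticeably less than $wA$, Lemma 1 supplies a gain vector that separates them. Lift adds a multiple of this vector to the score.

> **Algorithm 2: Lift$(A)$.** Start with $a\equiv-\ln n$. Repeat:
>
> 1. If $|X_a|>w|A|+12\eta k$, set $a\gets a-\eta\mathbf 1$ and start the next iteration.
> 2. Draw $\lceil4\ln n/\eta\rceil$ independent random hybrids of $(Z;wA,X_a)$, with $m=k$.
> 3. If one of them, $Y$, has $\langle h_Y,wA-X_a\rangle>12\eta k$, set $a\gets a+\eta h_Y$. Otherwise **return** $S_0\cup S_a$.

On Line 2 we have $|X_a|\le k$, so the hybrids are defined.

**Theorem 2.** *W.h.p. over $M$ and $v$, the following holds for every $A\subseteq M$ with $|A|\le k'$. W.h.p. over its hybrids, Lift returns a set $S$ with*
$$|S|\le k,\qquad f(S)\ge f'(A)-O(\varepsilon)\mathrm{OPT}.$$
*It takes $O(1/(\varepsilon\delta)^2)$ MR rounds, memory $\tilde O(\beta s)$, adaptivity $\tilde O(1)$ and $\tilde O(n)$ queries.*

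### 4.1 Analysis of Guarantees

The set $A$ can depend on $M$ in any way, so we need concentration for all scores at once.

A *reference score* has the form $-\ln n+\eta(h_1+\dots+h_t)$, where $t\le T+1$ and $h_i\in\mathcal T_\lambda\cup\{-\mathbf 1\}$. There are at most $\exp(b(T+1))$ reference scores, and they do not depend on $M$ or $v$.

W.h.p. every reference score $a$ with $|x_a|\le3k$ satisfies
$$|\langle h,z-x_a\rangle|\le\eta k\quad\text{for all }h\in\mathcal T_\lambda,\ z\in\{S_a,y_a,X_a\}, \tag{7}$$
$$|\{e\in M:v(e)\le s\,x_a(e)\}|\le6sk/w. \tag{8}$$
Indeed, $\langle h,z\rangle$ is a sum of independent terms in $[0,w]$, with mean $\langle h,x_a\rangle\le3k$. The count in (8) has mean at most $3sk/w$. By Lemma 6, each single inequality fails with probability at most
$$2\exp(-\eta^2K/9)\le2\exp(-b(T+2)).$$
A union bound gives (7) and (8), which we now assume.

**Lemma 3.** *Let $a$ be a score that Lift reaches within $T$ updates, with $|x_a|\le2k$. Let $h$ be $\mathbf 1$, or $h_Y$ with $|Y|\le2k$. Then the four numbers $\langle h,z\rangle$, for $z\in\{x_a,S_a,y_a,X_a\}$, differ by at most $8\eta k$.*

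*Proof.* Replace each gain vector in $a$ by its test from (1). This gives a reference score $a^-$. Since $T\xi=1$,
$$a^-\le a\le a^+:=a^-+\eta\mathbf 1,$$
and $a^+$ is also a reference score. Moreover,
$$|x_{a^+}-x_{a^-}|\le(\exp\eta-1)\,2k\le3\eta k .$$
So (7) applies to both $a^-$ and $a^+$.

Choose $h'\in\mathcal T_\lambda$ with $h'\le h\le h'+\xi$, and let $\mu=\langle h',x_{a^-}\rangle$. Each of the four vectors, written $z_a$, is nondecreasing in $a$. Also $|z_{a^+}|\le3k$ by (7). Therefore
$$\mu-\eta k\le\langle h',z_{a^-}\rangle\le\langle h,z_a\rangle\le\langle h',z_{a^+}\rangle+3\xi k\le\mu+7\eta k .\qquad∎$$

**Lemma 4.** *Lift makes fewer than $T$ updates, and $|x_a|\le2k$ throughout.*

*Proof.* Consider the first $T$ updates. Initially $|x_a|\le1$. The score increases only when $|X_a|\le k$. Then Lemma 3 gives $|x_a|\le(1+8\eta)k$, and the update multiplies this by at most $\exp\eta$. So $|x_a|\le2k$ by induction, and hence $|y_a|\le3k$.

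Let $\psi(t)=\exp t$ for $t\le0$, and $\psi(t)=1+t$ for $t>0$. Then $\psi(t)\ge\max\{0,t\}$ and $\psi'(t)=\min(1,\exp t)$. We have $\psi''\le\psi'$ almost everywhere, and $\psi'(t+u)\le2\psi'(t)$ for $|u|\le1/2$. Thus
$$\psi(t+u)\le\psi(t)+(u+u^2)\psi'(t)\qquad(|u|\le1/2).$$

Define
$$\Phi(a)=w\sum_{e\in M}\psi(a(e))-\langle a,wA\rangle .$$
Since $A\subseteq M$, we have $\Phi\ge0$. Initially $\Phi\le w+k\ln n\le k(1+\ln n)$.

An update adds $\eta\zeta$ to the score, where $\zeta\in\{-\mathbf 1,h_Y\}$ and $\langle\zeta,wA-X_a\rangle>12\eta k$. By Lemma 3, $\langle\zeta,wA-y_a\rangle>4\eta k$. Hence
$$\Phi(a+\eta\zeta)-\Phi(a)\le-\eta\langle\zeta,wA-y_a\rangle+\eta^2|y_a|<-\eta^2k .$$
After $T$ updates, $\Phi$ would be negative. ∎

**Solution Size.** At termination, Line 1 and Lemma 3 give
$$|S_a|\le w|A|+20\eta k\le(1-3\varepsilon)k .$$
Thus $|S_0\cup S_a|\le k$.

**Objective Value.** The random variable $\langle h_Y,wA-X_a\rangle$ is at most $k$. If its mean exceeds $13\eta k$, then it exceeds $12\eta k$ with probability at least $\eta$. All the hybrids of that iteration then fail the test on Line 3 with probability at most $n^{-4}$.

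There are at most $T\le K<n$ iterations. So w.h.p. the mean is at most $13\eta k$ at termination. We obtain
$$\begin{aligned}
f(Z+X_a)&\ge f(Z+wA)-18\eta\lambda k &&\text{by Lemma 1(1),}\\
f(Z+S_a)&\ge f(Z+X_a)-13\eta\lambda k &&\text{by Lemmas 1(1) and 3,}\\
f(S_0\cup S_a)&\ge f(Z+S_a)-14\varepsilon\,\mathrm{OPT} &&\text{by Theorem 1(3).}
\end{aligned}$$
By (6), the total loss is $O(\varepsilon)\mathrm{OPT}$.

### 4.2 Analysis of MR Rounds, Query Complexity and Adaptivity

A score is described by its updates. Each hybrid has support size $O(K)$, so the description has size $O(KT)$. From it, a machine computes $a(e)$ with $O(T)$ parallel queries.

At the start of an epoch, the primary machine collects $\{e\in M:v(e)\le s\,x_a(e)\}$. By (8) applied to $a^+$, this pool has at most $12sK$ elements.

An update multiplies each $x_a(e)$ by at most $\exp\eta$. So the pool still contains $S_a\cap M$ after $\lfloor(\ln s)/\eta\rfloor$ further updates. The primary machine can therefore perform at least $(\ln s)/\eta$ iterations, or finish, before it broadcasts the new score.

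There are $O(1+T\eta/\ln s)=O(1/(\eta\delta))$ epochs, each of $O(1/\delta)$ rounds. After the last broadcast, every machine marks its part of $S_a$. Each iteration accounts for $O(1)$ batches of queries and $\tilde O(1)$ queries per element. This proves Theorem 2. ∎

## 5 Any Size Constraint: The ConstraintCompression Framework (CC)

> **Algorithm 3: CC(Alg).**
>
> 1. If $k\le K$, the reduced instance is $(f,\mathcal N,k)$. Return the answer of Alg on it.
> 2. Compute $(S_0,Z)$ as in Section 3, broadcast $Z$, and sample $M$.
> 3. Let $A$ be the answer of Alg on $(f'-f'(\emptyset),M,k')$.
> 4. Return Lift$(A)$.

**Theorem 3.** *Let $(f,k)$ be an instance of SMCC with weighted queries that satisfies Assumption 1. W.h.p. the following hold.*

1. *The reduced instance has $k'\le2K=\tilde O(\beta)$ and $|M|\le4nK/k$.*
2. *Its optimum satisfies $\max_{A\subseteq M,\,|A|\le k'}f'(A)\ge(1-O(\varepsilon))\mathrm{OPT}$.*
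3. *CC returns a set $S$ with $|S|\le k$ and $f(S)\ge f'(A)-O(\varepsilon)\mathrm{OPT}$, where $A$ is the answer of Alg.*
4. *Apart from its one call to Alg, CC takes $O(1/(\varepsilon\delta)^2)$ MR rounds, memory $\tilde O(\beta n^\delta)$, adaptivity $\tilde O(1)$ and $\tilde O(n)$ queries.*

*In particular, if Alg has ratio $\gamma$, then CC has ratio $\gamma-O(\varepsilon)$. This holds both for guarantees w.h.p. and for guarantees in expectation.*

*Proof.* The case $k\le K$ is immediate, so let $k>K$. Property 1 follows from Lemma 6. Properties 3 and 4 follow from Theorems 1 and 2.

For Property 2, let $O_1=O\setminus S_0$ and $Q=w(O_1\cap M)$. By Lemma 6, w.h.p. $|\langle h,Q-O_1\rangle|\le\eta k$ for all $h\in\mathcal T_\lambda$. Apply Lemma 1(2) with $m=\lfloor(1+\eta)k\rfloor$, and then Theorem 1(3) and (6). This gives
$$f'(O_1\cap M)\ge f(Z+O_1)-8\eta\lambda k\ge f(S_0\cup O)-O(\varepsilon)\mathrm{OPT}.$$

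We have $|O_1\cap M|\le(1+\eta)k/w$ and $k'\ge(1-5\varepsilon)k/w$. By submodularity, some subset of $O_1\cap M$ with at most $k'$ elements retains a $1-6\varepsilon$ fraction of its value. This proves Property 2.

Since $f'(\emptyset)\ge0$, a $\gamma$-approximation for $f'-f'(\emptyset)$ is also one for $f'$. The guarantee w.h.p. follows.

For the expectation, let CC output $\emptyset$ if it exceeds a resource bound or if a final count shows $|S|>k$. Condition on the good events for Flatten, $M$ and $v$, which do not involve the coins of Alg. For each $A$, Lift then fails with probability $O(1/n)$. This is $O(\varepsilon)$, because $n>K$. ∎

**Corollary 1.** *Under the hypotheses of Theorem 3, every centralized $\gamma$-approximation for SMCC gives a $(\gamma-O(\varepsilon))$-approximation in $O(1/(\varepsilon\delta)^2)$ MR rounds with memory $\tilde O(\beta n^\delta+\beta n/k)$.*

*Proof.* Send $M$ to the primary machine and run the algorithm there. ∎

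The algorithm need not satisfy the RCP. For example, exhaustive search gives ratio $1-O(\varepsilon)$ with $\exp(\tilde O(\beta))$ local queries.

## 6 Algorithms with Constant MR Rounds for Every $k$

We now solve the reduced instance when $M$ does not fit on one machine. Let $\hat f=f'-f'(\emptyset)$. Let $\hat O$ be an optimal solution for $\hat f$, and let $\tau_0\le\hat f(\hat O)$ be its largest singleton value. We may assume $\tau_0>0$.

**Property 1** (Certificate). *A local routine is $\gamma$-certifying, with a fixed family $\mathcal W$ of subsets of $M$, if it behaves as follows. On input $R\subseteq M$, it returns $A\subseteq R$ and $W\in\mathcal W$ with $|A|\le k'$ and $|W\cap R|\le k'$. Moreover,*
$$\hat f(A)\ge\gamma\hat f(U)-\varepsilon\tau_0$$
*for every $U\subseteq M$ with $|U|\le k'$ that is disjoint from $W\setminus R$.*

> **Algorithm 4: Reweight.** Set $p_e=1/n$ for all $e\in M$. Repeat $I=\lceil1/\delta\rceil\lceil1/\varepsilon\rceil$ times:
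>
> 1. Send each $e$ to the primary machine independently with probability $p_e$. Call the sample $R$.
> 2. Run the local routine on $R$, and broadcast a description of $W$.
> 3. Set $p_e\gets\min\{1,sp_e\}$ for all $e\in W$.
>
> Return the best set $A$ found.

**Lemma 5.** *With a $\gamma$-certifying routine, where $0\le\gamma\le1$, Reweight has ratio $\gamma-2\varepsilon$. W.h.p. all samples have size $\tilde O(s(k'+\ln|\mathcal W|))$.*

*Proof.* Let $\mu=8(k'+\ln|\mathcal W|+\ln(In))$. Suppose that $W\in\mathcal W$ has $\sum_{e\in W}p_e\ge\mu$. By Lemma 6, it has $|W\cap R|\le k'$ with probability at most $\exp(-\mu/8)$. So w.h.p. no such set is ever returned. Then $\sum_ep_e\le1+Is\mu$ throughout, and Lemma 6 bounds the sample sizes.

An element of $W\setminus R$ has $p_e<1$, and its probability is then raised on Line 3. So each element lies in $W\setminus R$ in at most $\lceil1/\delta\rceil\le\varepsilon I$ iterations.

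Let $U_t$ be $\hat O\setminus(W\setminus R)$ in iteration $t$. Order $\hat O$, and charge each element its gain over its predecessors. By submodularity, $\hat f(U_t)$ is at least the total charge of $U_t$. Hence the average of $\hat f(U_t)$ over $t$ is at least $(1-\varepsilon)\hat f(\hat O)$. Apply Property 1 in the best iteration. ∎

### 6.1 General Objectives

We use Theorem 1 of [11] in the following form. Its procedure ThreshSeqMod takes a monotone submodular function on $R$, a budget, a threshold $\tau$ and a failure probability $\theta$. It has adaptivity $O(\log(n/\theta)/\varepsilon^3)$ and makes $O((|R|+\log(n/\theta))/\varepsilon^3)$ expected queries. On success, it returns a set within the budget whose average gain is at least $(1-2\varepsilon)\tau/(1+\varepsilon)$. If the budget is not filled, every element of $R$ has gain below $\tau$ with respect to that set.

**Corollary 2.** *Under the hypotheses of Theorem 3, for every $k\le n$, ratio $1-1/e-O(\varepsilon)$ is achievable w.h.p. The algorithm takes $O(1/(\varepsilon\delta)^2)$ MR rounds, memory $\tilde O(\beta n^\delta)$, adaptivity $\tilde O(1)$ and $\tilde O(n)$ expected queries.*

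*Proof.* Let $\tau_i=(1-\varepsilon)^i\tau_0$ for $0\le i\le I_0=\lceil\ln(k'/\varepsilon)/\varepsilon\rceil$. Start with $A_{-1}=\emptyset$. Stage $i$ extends $A_{i-1}$ to $A_i$ by running ThreshSeqMod on $R$, with the residual function, the remaining budget and threshold $\tau_i$. Stop when $k'$ elements have been chosen. Take $\theta=1/(nI(I_0+1))$, so that all calls succeed w.h.p.

Let $A$ be the last set, and define
$$W=\{e\in M:\hat f(A_i\cup\{e\})-\hat f(A_i)\ge\tau_i\text{ for some }i\text{ with }|A_i|<k'\}.$$
Then $W\cap R=\emptyset$. The set $W$ is determined by the elements of $A$ and their stages. So $\ln|\mathcal W|=\tilde O(k')$, and membership in $W$ takes $\tilde O(1)$ parallel queries.

Let $U$ be disjoint from $W$, with $|U|\le k'$. At the start of stage $i$, every element of $U$ has gain at most $\tau_i/(1-\varepsilon)$. Thus
$$\hat f(A_i)-\hat f(A_{i-1})\ge(1-4\varepsilon)\frac{|A_i\setminus A_{i-1}|}{k'}\big(\hat f(U)-\hat f(A_{i-1})\big).$$

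If $|A|=k'$, these inequalities give $\hat f(A)\ge(1-\exp(4\varepsilon-1))\hat f(U)$. Otherwise $\hat f(U)-\hat f(A)\le k'\tau_{I_0}\le\varepsilon\tau_0$. So the routine is $(1-1/e-O(\varepsilon))$-certifying. Apply Lemma 5 and Theorem 3. ∎

### 6.2 Concave Objectives

Call $f$ *concave in $d$ features* if $f(Y)=\varphi(\sum_eY_e\mathbf v_e)$. Here each element carries a vector $\mathbf v_e$ in a known closed convex cone $\mathcal K\subseteq\mathbb R^d$. The function $\varphi$ is known to the machines. It is continuous and concave on $\mathcal K$, and nondecreasing in the directions of $\mathcal K$.

**Corollary 3.** *In addition to the hypotheses of Theorem 3, let $f$ be concave in $d\le\beta$ features, and let $k\ge(d+1)/\varepsilon$. Then ratio $1-O(\varepsilon)$ is achievable w.h.p. in $O(1/(\varepsilon\delta)^2)$ MR rounds with memory $\tilde O(\beta n^\delta)$. The local computation includes solving convex programs, whose running time we do not bound.*

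*Proof.* In both branches of CC we have $k'\ge(d+1)/\varepsilon$. Write $\hat f(A)=G(\sum_{e\in A}\mathbf v_e)$, where $G$ has the same properties as $\varphi$ and $G(0)=0$. Given $R$, put
$$\Pi=\Big\{\sum_{e\in R}y_e\mathbf v_e:y\in[0,1]^R,\ |y|\le k'\Big\},\qquad \Gamma=\max_\Pi G .$$

**Solution.** Scale an optimal $y$ by $1-(d+1)/k'$. Among the vectors in $[0,1]^R$ with the same feature sum and the same total as the scaled vector, take a vertex. It has at most $d+1$ fractional entries, so its support $A$ has at most $k'$ elements. Monotonicity and concavity give $\hat f(A)\ge(1-\varepsilon)\Gamma$.

**Certificate.** Strictly separate the closed convex hypograph of $G$ from the compact convex set $\Pi\times\{\Gamma+\varepsilon\tau_0\}$. The hyperplane is not vertical, because $\Pi\subseteq\mathcal K$. We obtain an affine function $\alpha_0+\langle\mathbf c,\cdot\rangle$ that is at least $G$ on $\mathcal K$ and at most $\Gamma+\varepsilon\tau_0$ on $\Pi$.

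Let $\mu$ be the $k'$-th largest positive value of $\langle\mathbf c,\mathbf v_e\rangle$ on $R$, counted with multiplicity, or $0$ if there is none. Put $W=\{e\in M:\langle\mathbf c,\mathbf v_e\rangle>\mu\}$. Then $|W\cap R|\le k'$. Every $U$ as in Property 1 satisfies
$$\sum_{e\in U}\langle\mathbf c,\mathbf v_e\rangle\le k'\mu+\sum_{e\in R}(\langle\mathbf c,\mathbf v_e\rangle-\mu)_+=\max_\Pi\langle\mathbf c,\cdot\rangle .$$
Hence $\hat f(U)\le\Gamma+\varepsilon\tau_0$, and the routine is $(1-\varepsilon)$-certifying.

By Sauer's lemma, halfspaces cut out at most $(n+1)^{d+1}$ subsets of $M$. Apply Lemma 5 and Theorem 3. ∎

## 7 Necessity of the Hypotheses

The following bounds use standard hidden-set and blow-up constructions. In the first two, the algorithm learns about $f$ only through queries, and the number of queries is unlimited.

**Theorem 4.** *Let $1\le m\le q\le k$.*

1. *If all queries have support size at most $m$, the expected ratio is at most $m/q+k/n$ on some instance with $\beta=O(q\log n)$.*
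2. *If all queries are sets of size at most $m$, the expected ratio is at most $m/k+k/n$ on some instance with $\beta=1$.*
3. *For all constants $c,\varepsilon>0$, ratio $1-1/e+\varepsilon$ is NP-hard, even on instances with $\beta\le k^c$.*

*Proof.* (1) Let $H$ be a uniform $q$-subset of $\mathcal N$, and put
$$f(Y)=|\operatorname{supp}Y\cap H|+\min\{|\operatorname{supp}Y\setminus H|,m\}.$$
There are at most $2^q(n+1)^m$ gain vectors. Every allowed query returns $|\operatorname{supp}Y|$, so the output is independent of $H$. Its expected value is at most $m+kq/n$, while $\mathrm{OPT}\ge q$.

(2) Take $|H|=k$ and $f(Y)=\langle H,Y\rangle+\min\{\langle\mathcal N\setminus H,Y\rangle,m\}$. There are at most two gain vectors, and the same argument applies.

(3) Take a maximum coverage instance with $n_0$ sets, budget $k_0$ and multilinear extension $F$. Make $t$ copies of each set, and let $k=tk_0$. Put $f(Y)=F((\min\{1,Y^{(i)}/t\})_i)$, where $Y^{(i)}$ counts the copies of set $i$ in $Y$.

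This function has diminishing returns and is computable in polynomial time. It has $\beta\le n_0\log_2(t+1)$, which is at most $k^c$ for some $t$ polynomial in $n_0$. Pipage rounding [1] converts its solutions to coverage solutions without loss, and the two optima agree. The claim follows from Feige's theorem that ratio $1-1/e+\varepsilon$ is NP-hard for maximum coverage [14]. ∎

Suppose that $k=o(n)$ and that the ratio is a positive constant. By (1), memory $\Omega(\min\{k,\beta/\log n\})$ is necessary in our model, for any number of rounds.

Now consider an algorithm without weighted queries that extends black-box summaries by $O(\Psi)$ elements per round, as MED does. After $r$ rounds, it has queried only sets of size $O(r\Psi)$. By (2), it needs $\Omega(k/\Psi)$ rounds, even when $\beta=1$.

## 8 Discussion and Conclusion

For objectives with short summaries and weighted queries, a large size constraint is no obstacle to distributed computation. The constraint can be reduced to $\tilde O(\beta)$ in a constant number of rounds, and any solution of the reduced instance can be lifted back.

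The results have two limitations. The hidden factors are large, since our bound on $K$ is $O((\beta+\log n)\log^3n/\varepsilon^8)$, and we report no experiments. Also, the reduction helps only when $\beta$ is well below $k$. Our bounds on $\beta$ give no improvement when there are as many clients as elements, as in the experiments of [11].

Non-monotone objectives and matroid constraints remain open. Flatten uses both monotonicity and the freedom to commit any $O(\varepsilon k)$ elements.

## Appendix A Concentration Bounds

**Lemma 6** (Chernoff–Bernstein). *Let $X$ be a sum of independent variables in $[0,c]$, with $\mathbb EX\le\mu$. For $0<\theta\le1$,*
$$\Pr(|X-\mathbb EX|\ge\theta\mu)\le2\exp(-\theta^2\mu/(3c)).$$
*Also, $\Pr(X\le\mathbb EX/2)\le\exp(-\mathbb EX/(8c))$.*

**Lemma 7.** *Let $\mathcal T$ be a finite family of $[0,1]$-valued functions on a finite list. Draw $i$ items uniformly without replacement. The largest absolute difference between sample mean and list mean, over $\mathcal T$, has expectation at most $\sqrt{\ln(2|\mathcal T|)/(2i)}$.*

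*Proof.* By Hoeffding [16], each difference $D$ satisfies $\mathbb E\exp(\pm\theta D)\le\exp(\theta^2/(8i))$. Jensen's inequality bounds the expected maximum by $\ln(2|\mathcal T|)/\theta+\theta/(8i)$. Optimize over $\theta>0$. ∎

## Appendix B Applications

Each objective below remains submodular when records are duplicated. Each can be evaluated from the support and the weights of $Y$.

**Feature-Based and Deep Submodular Functions.** Let $f(Y)=\varphi(\sum_eY_e\mathbf v_e)$ with $\mathbf v_e\in\{0,\dots,u\}^d$. The feature sum determines all gains, so $\beta=d\log_2(2ku+1)$ suffices. This covers coverage of $d$ points, sums of nondecreasing concave functions of the features, and deep submodular functions with $d$ input features [7]. With continuous concave components, all of these are concave in $d$ features.

**Facility Location.** Let $f(Y)=\sum_{i=1}^d\max_{e\in\operatorname{supp}Y}c_{ie}$ with $c_{ie}\ge0$. The best element for each client determines all gains, so $\beta=d\log_2(n+1)$ suffices.

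**Log-Determinant.** Let $\Sigma_Y=\sum_eY_e\mathbf x_e\mathbf x_e^\top$ and $f(Y)=\ln\det(I+\Sigma_Y)$. We may take the dimension to be at most $n$. This includes information gain for any positive semidefinite kernel. For $\mathbf x_e\in\mathbb R^q$, the function is concave in $q(q+1)/2$ features. Define the effective dimension
$$d=\max_{|Y|\le2k}\operatorname{tr}\big(\Sigma_Y(I+\Sigma_Y)^{-1}\big).$$
We show that $\beta=O((1+d)\log^2n/\xi^2)$ suffices, by leverage-score sampling as in [25].

Fix $Y$, and let $l_e=\mathbf x_e^\top(I+\Sigma_Y)^{-1}\mathbf x_e$. Then $\Delta(e\mid Y)=\ln(1+l_e)$ and $\sum_eY_el_e\le d$.

Let $\rho=c\,\xi^2/\ln n$ for a small constant $c$. Let $m_e$ be the largest integer in $[1,2k]$ with $m_el_e\le\rho$, or $1$ if there is none. Keep each copy of $e$ independently with probability $1/m_e$, and give it weight $m_e$. Call the result $Y'$. Its expected support size is at most $1+2d/\rho$.

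Conjugate by $(I+\Sigma_Y)^{-1/2}$. The centered summands of $\Sigma_{Y'}-\Sigma_Y$ then have norm at most $\rho$, and their total variance has norm at most $\rho$. By the matrix Bernstein inequality [27], their sum has norm above $\xi/2$ with probability at most $2n\exp(-\Omega(\xi^2/\rho))<1/2$.

With Markov's inequality, we find a multiset $Y'$ with support size $O(1+d/\rho)$ and entries at most $4k^2$, such that
$$(1-\xi/2)(I+\Sigma_Y)\preceq I+\Sigma_{Y'}\preceq(1+\xi/2)(I+\Sigma_Y).$$
Define
$$g(e)=\ln\big(1+(1-\xi/2)\,\mathbf x_e^\top(I+\Sigma_{Y'})^{-1}\mathbf x_e\big).$$
This lies between $\ln(1+(1-\xi)l_e)\ge(1-\xi)\Delta(e\mid Y)$ and $\Delta(e\mid Y)$. Counting the possible multisets $Y'$ gives the bound on $\beta$. See [19] for this objective in sensor placement.
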